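\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal conditioning of sparse dictionaries,\\ whole or split, for online learning with kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online kernel methods keep a dictionary of $m$ atoms chosen by a sparsification criterion. Honeine's isometry theorem compares, through eigenvalue bounds, the parameter space of such a dictionary with the space spanned by its atoms. We determine the optimal bounds for its four sparsity measures, correct the bound for the approximation measure, and treat the weaker conditions that the online criteria actually enforce. For unit-norm atoms admitted by the approximation criterion with threshold $\delta$, the worst smallest eigenvalue has order $\delta^{2(m-1)}$. Our main result is that splitting the dictionary in two always makes this decay polynomial in $m$, for every kernel and without discarding any atom. More generally, with $2\le n<m$ parts and $\delta$ bounded away from one, the best guarantee is $\delta^{\Theta(1+(\log m)/n)}$. In particular, $\Theta(\log m)$ parts are necessary and sufficient for a lower bound independent of the dictionary's size.
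\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earning} from a stream with a kernel model requires a rule that decides which samples enter the model. The retained kernel functions, called atoms, form a dictionary. Four rules are in common use. They test the distance from a candidate to each atom \cite{Platt}, its coherence with each atom \cite{RBH}, its cumulative coherence or Babel value \cite{Tropp,Fan}, or its distance to the span of the dictionary. The last one is the approximation criterion, on which sparse online Gaussian processes \cite{CO} and kernel recursive least squares \cite{EMM} rely.

Honeine \cite{Hon} gave a common analysis of the four associated sparsity measures. His main result \cite[Theorems~9 and~10]{Hon} is a quasi-isometry between the parameter space and the span of the atoms, obtained from bounds on the eigenvalues of the Gram matrix. It applies to arbitrary kernels, unlike estimates that use the geometry of a radial kernel \cite{DI,GN}. Two difficulties remain. First, the bound $\lmin\ge\delta^2$ stated there for the approximation measure is incorrect. Second, the approximation and Babel criteria compare an atom only with its predecessors, so the dictionaries they build need not satisfy the hypotheses of the theorem. The gap is large. As Kahan's triangular matrices show \cite{Kahan}, vectors that are each far from the span of their predecessors can be exponentially close to linear dependence.

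Two general tools extract well-conditioned sub-dictionaries. The solution of the Kadison--Singer problem \cite{MSS} partitions unit vectors into $O(\lmax)$ well-conditioned parts \cite{BCMS,LR}, but here $\lmax$ can have order $m$. Restricted invertibility \cite{BT} selects one large part. Under the approximation criterion, at most $\epsilon m$ eigenvalues of a unit-norm dictionary lie below $\delta^{2/\epsilon}/e$. Repeated use of the theorem of Naor and Youssef \cite[Theorem~6]{NY} therefore gives $n$ parts with $\lmin\ge(\delta/2)^{O(m^{1/n})}$. This is constant for $n$ of order $\log m$, but for two parts it is exponentially small in $\sqrt m$. We know of no better earlier guarantee for these dictionaries.

This paper improves the isometry theorem in two steps. We first find the optimal eigenvalue bounds for a whole dictionary, by elementary arguments (cf.\ Section~\ref{sec:eig}). We then prove the main result: two parts already give a polynomial bound, and $n$ parts replace the exponent $m^{1/n}$ by $1+(\log m)/n$ (cf.\ Sections~\ref{sec:main}--\ref{sec:proof}). The key step is a determinant inequality showing that the atoms can be balanced by weights of polynomial size. A matching construction shows that the exponent has the right order in $m$, $n$ and $\delta$ simultaneously (cf.\ Section~\ref{sec:opt}). Finally, one partition can serve at all instants, although it cannot be chosen without lookahead (cf.\ Section~\ref{sec:online}). Table~\ref{tab} summarizes the results.

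\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
Hypothesis & Bound in \cite{Hon} & Worst case & Theorem\\\hline
Distance & $r^2-(m-1)R\sqrt{R^2-\delta^2}$ & $R^2-(m-1)R\sqrt{R^2-\delta^2}$ & \ref{th:pair}\\
Coherence & $r^2-(m-1)\gamma R^2$ & $r^2-(m-1)\gamma r^2$ & \ref{th:pair}\\
Babel measure & $r^2-\gamma$ & unchanged & \\
Babel criterion & none & $r^2-\gamma\sqrt{m-1}$ & \ref{th:babel}\\
Approximation measure & $\delta^2$ (incorrect) & $\sim R^2\delta^2/(m(R^2-\delta^2))$ & \ref{th:measure}\\
Approximation criterion, unit norm & none & $\Theta(\delta^{2(m-1)})$ & \ref{th:criterion}\\
The same, split into $n\ge2$ parts & none & $\delta^{\Theta(1+(\log m)/n)}$ & \ref{th:split}, \ref{th:opt}\\\hline
\end{tabular}
\caption{The smallest eigenvalue of a sparse dictionary. Negative values stand for zero.}
\label{tab}
\end{table*}

\section{Sparse dictionaries for kernel-based learning}

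Let $\kappa$ be a real reproducing kernel, with $r^2=\inf_x\kappa(x,x)$ and $R^2=\sup_x\kappa(x,x)$. A dictionary consists of $m\ge2$ atoms $v_j=\kappa(x_j,\cdot)$, listed in order of arrival. Its Gram matrix $K$ has entries $K_{ij}=\ps{v_i}{v_j}$, and $K_S$ is the principal submatrix indexed by $S$. We write $A\succeq B$ when $A-B$ is positive semidefinite.

\subsection{Sparsity measures and sparsification criteria}

Let $0<\delta<R$ and $\gamma>0$. As in \cite{Hon}, the dictionary is called
\begin{itemize}
\item \emph{$\delta$-distant} if $K_{ii}-K_{ij}^2/K_{jj}\ge\delta^2$ for all $i\ne j$;
\item \emph{$\gamma$-coherent}, with $\gamma\le1$, if $|K_{ij}|\le\gamma\sqrt{K_{ii}K_{jj}}$ for all $i\ne j$;
\item \emph{$\gamma$-Babel} if $\sum_{i\ne j}|K_{ij}|\le\gamma$ for each $j$;
\item \emph{$\delta$-approximate} if each atom is at distance at least $\delta$ from the span of the others, that is, $K$ is invertible and $(K^{-1})_{jj}\le\delta^{-2}$ for each $j$.
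\end{itemize}
The last two conditions are stronger than the online tests. The \emph{Babel criterion} ensures only that $\sum_{i<j}|K_{ij}|\le\gamma$ for each $j$. The \emph{approximation criterion} ensures only that
\begin{equation}\label{eq:crit}
\operatorname{dist}\big(v_j,\operatorname{span}\{v_i:i<j\}\big)\ge\delta,\qquad 1\le j\le m.
\end{equation}
We call a dictionary satisfying \eqref{eq:crit} \emph{$\delta$-admitted}. Every $\delta$-approximate dictionary is $\delta$-admitted. The property passes to sub-dictionaries, so Gram--Schmidt orthogonalization gives
\begin{equation}\label{eq:det}
\det K_S\ge\delta^{2|S|}\qquad\text{for every }S.
\end{equation}

\subsection{The isometry constant}

If the eigenvalues of $K$ lie in $[l,u]$, then
\[
l\,\|\alpha\|^2\le\Big\|\sum_j\alpha_jv_j\Big\|^2\le u\,\|\alpha\|^2 .
\]
After a common rescaling of the atoms, this is a quasi-isometry with bounds $1\pm\nu$, where
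\begin{equation}\label{eq:nu}
\nu=\frac{u-l}{u+l}.
\end{equation}
The constants of \cite[Theorem~10]{Hon} arise in this way, so we state our results as eigenvalue bounds. Since $u=mR^2$ is always valid, $1-\nu$ is governed by $l/R^2$ up to a factor of order $m$.

All our examples use the linear kernel on $\{x\in\mathbb R^m:r\le\|x\|\le R\}$. It realizes every positive semidefinite matrix with diagonal in $[r^2,R^2]$.

\section{A sharp eigenvalue analysis}\label{sec:eig}

\subsection{Distance and coherence measures}

\begin{theorem}\label{th:pair}
Every eigenvalue $\lambda$ of a $\delta$-distant dictionary satisfies
\[
|\lambda-R^2|\le(m-1)R\sqrt{R^2-\delta^2}.
\]
Every eigenvalue of a $\gamma$-coherent dictionary satisfies
\[
r^2(1-(m-1)\gamma)\le\lambda\le R^2(1+(m-1)\gamma).
\]
Each bound is attained, once negative lower bounds are replaced by zero.
\end{theorem}

\begin{IEEEproof}
Apply Ger\v{s}gorin's theorem to the matrix with entries $K_{ij}\sqrt{K_{ii}/K_{jj}}$, which is similar to $K$. Under the distance hypothesis, the disc centered at $x=K_{ii}$ has radius at most $(m-1)\sqrt{x(x-\delta^2)}$. This function of $x>\delta^2$ has derivative at least one, so the disc for $x=R^2$ contains all the others. Under the coherence hypothesis the radius is at most $(m-1)\gamma x$. Together with $\lambda\ge0$, this gives the second claim.

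For sharpness, take diagonal entries $x\in\{r^2,R^2\}$ and off-diagonal entries all equal to $y\in[-x/(m-1),x]$. This matrix has the eigenvalue $x+(m-1)y$. Choose $y$ as large or as small as the hypothesis allows.
\end{IEEEproof}

For a $\delta$-distant dictionary, \eqref{eq:nu} now gives $\nu=(m-1)\sqrt{1-\delta^2/R^2}$, with no dependence on $r$.

\subsection{Babel criterion}

For the Babel measure with $\gamma\le r^2$, the bounds $r^2-\gamma$ and $R^2+\gamma$ of \cite{Hon} are attained by a single correlated pair. For the criterion, the bounds must depend on $m$.

\begin{theorem}\label{th:babel}
Under the Babel criterion, every eigenvalue satisfies
\[
r^2-\gamma\sqrt{m-1}\le\lambda\le R^2+\gamma\sqrt{m-1}.
\]
Both bounds are attained if $\gamma\sqrt{m-1}\le r^2$. Otherwise $K$ can be singular.
\end{theorem}

\begin{IEEEproof}
Given $\alpha$ and $j\ge2$, let $\pi(j)<j$ maximize $|\alpha_i|$ over $i<j$. The off-diagonal part of $\alpha^\top K\alpha$ is at most $2\gamma\sum_{j\ge2}|\alpha_j\alpha_{\pi(j)}|$ in absolute value. The pairs $\{j,\pi(j)\}$ form a tree. Its adjacency spectrum is symmetric about zero, with sum of squares $2(m-1)$, so its spectral radius is at most $\sqrt{m-1}$. This proves the bounds. For the examples, take a constant diagonal $r^2$ or $R^2$, let $K_{1j}=K_{j1}=\min\{\gamma,r^2/\sqrt{m-1}\}$ for $j\ge2$, and let the other entries vanish.
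\end{IEEEproof}

\subsection{Approximation measure}

Two unit-norm atoms with inner product $c\in(0,1)$ are $\delta$-approximate with $\delta^2=1-c^2$, while $\lmin=1-c<\delta^2$. This contradicts \cite[Theorem~3]{Hon}. The proof given there replaces the optimal projection coefficients by signs, in an inequality that holds only for the optimal ones. The next theorem gives the correct bounds. The connection between $\operatorname{diag}K^{-1}$ and conditioning is classical in regression \cite{Berk}.

\begin{theorem}\label{th:measure}
The eigenvalues of a $\delta$-approximate dictionary lie between the two roots of
\[
\lambda^2-\big(mR^2-(m-2)\delta^2\big)\lambda+R^2\delta^2,
\]
and each root is attained.
\end{theorem}

\begin{IEEEproof}
We have $\tr K\le mR^2$ and $\tr K^{-1}\le m/\delta^2$. Fix an eigenvalue $\lambda$ and apply the Cauchy--Schwarz inequality to the others. This gives
\[
\frac1\lambda+\frac{(m-1)^2}{mR^2-\lambda}\le\frac m{\delta^2},
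\]
which says that the quadratic is nonpositive at $\lambda$. Conversely, let $\lambda$ be a root, so that $0<\lambda<mR^2$. Let $K$ have eigenvalue $\lambda$ on the all-ones vector and $(mR^2-\lambda)/(m-1)$ on its orthogonal complement. Then $K$ and $K^{-1}$ have constant diagonals, equal to $R^2$ and $\delta^{-2}$.
\end{IEEEproof}

\subsection{Approximation criterion}

For $c>0$, let $P_c(\lambda)=\lambda^2-(c+R^2)\lambda+c\delta^2$. Since $P_c(0)>0$ and $P_c(c)=P_c(R^2)<0$, its roots are positive, and both $c$ and $R^2$ lie strictly between them. Put $l_1=\max\{r,\delta\}^2$ and $u_1=R^2$. Let $l_{j+1}$ be the smaller root of $P_{l_j}$, and $u_{j+1}$ the larger root of $P_{u_j}$.

\begin{theorem}\label{th:criterion}
The eigenvalues of a $\delta$-admitted dictionary lie in $[l_m,u_m]$, and each endpoint is attained. Moreover,
\[
e^{-1}\,l_1(\delta/R)^{2(m-1)}\le l_m\le l_1(\delta/R)^{2(m-1)}.
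\]
\end{theorem}

\begin{IEEEproof}
Suppose the Gram matrix $K$ of the first $j$ atoms has its spectrum in $[l_j,u_j]$. The next Gram matrix $K'$ has a new off-diagonal column $b$ and diagonal entry $x\le R^2$, with $b^\top K^{-1}b\le x-\delta^2$. Let $(c,\lambda)$ be $(l_j,l_{j+1})$ or $(u_j,u_{j+1})$. Then $K-\lambda I$ is definite with the sign of $c-\lambda$, and diagonalizing $K$ gives
\[
|b^\top(K-\lambda I)^{-1}b|\le\frac{c\,(x-\delta^2)}{|c-\lambda|}.
\]
Also $(x-\lambda)(c-\lambda)-c(x-\delta^2)\ge P_c(\lambda)=0$. Hence the Schur complement $x-\lambda-b^\top(K-\lambda I)^{-1}b$ is zero or has the sign of $c-\lambda$. So $K'-\lambda I$ is semidefinite with that sign, which completes the induction. The Schur complement vanishes when $x=R^2$, $Kb=cb$ and $\|b\|^2=c(R^2-\delta^2)$. This builds the extremal dictionaries.

The product of the roots of $P_c$ is $c\delta^2$, so $l_{j+1}\le l_j\delta^2/R^2$. For the other estimate we argue as Hong and Pan \cite{HP}. The extremal matrix has determinant $l_1\delta^{2(m-1)}$, and its other eigenvalues have product at most $(mR^2/(m-1))^{m-1}\le eR^{2(m-1)}$.
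\end{IEEEproof}

\section{Connecting the two spaces by splitting the dictionary}

\subsection{Isometry property of the parts}\label{sec:main}

By Theorem~\ref{th:criterion}, the isometry constant of a $\delta$-admitted dictionary can be exponentially close to one. This changes as soon as two parts are allowed. Empty parts are permitted throughout, and are ignored.

\begin{theorem}[Splitting]\label{th:split}
Let $n\ge2$ and $a=11+20\log_2(R/\delta)$. Every $\delta$-admitted dictionary of $m$ atoms of norm at most $R$ can be partitioned into $n$ parts $S$, each satisfying
\[
\lmin(K_S)\ge\frac{R^2}{100}\,\Big(2\,m^{1/\lfloor n/2\rfloor}\Big)^{-a}.
\]
In particular, with two parts, each has an isometry constant $\nu\le1-(2m)^{-a}/(100\,m)$.
\end{theorem}

\begin{theorem}[Optimality]\label{th:opt}
For each $\delta_0<1$ there is $c>0$ with the following property. For all $0<\delta\le\delta_0$ and $1\le n<m$, there is a $\delta$-admitted dictionary of $m$ unit-norm atoms such that every partition into $n$ parts has a part $S$ with
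\[
\lmin(K_S)\le\delta^{\,c\,(1+(\log_2m)/n)}.
\]
\end{theorem}

Thus, for unit-norm atoms, $\delta\le\delta_0$ and $2\le n<m$, the best guarantee is $\delta^{\Theta(1+(\log m)/n)}$, with constants depending only on $\delta_0$.

The proof of Theorem~\ref{th:split} uses admission only through \eqref{eq:det}. It also uses the following form of the theorem of Marcus, Spielman and Srivastava \cite{MSS}, with the constant of Bownik, Casazza, Marcus and Speegle \cite{BCMS}. We quote the two-block case of \cite[Theorem~1.4]{LR}.

\begin{theorem}[Paving]\label{th:pave}
Let $0\preceq A\preceq I$ have diagonal entries at most $p$, where $0<p\le1/4$. The indices can be partitioned into two sets $S$ with $\|A_S\|\le(\sqrt{1/2-p}+\sqrt p)^2$.
\end{theorem}

For positive weights $w_j$, put $W=\operatorname{diag}(w_j)$ and
\[
A(w)=(I+W^{1/2}KW^{1/2})^{-1}.
\]
Suppose that the diagonal of $A(w)$ is at most $1/5$. Theorem~\ref{th:pave} gives two parts on which $A(w)$ has norm at most $1/2+\sqrt6/5<99/100$. Since $W^{1/2}KW^{1/2}\succeq I-A(w)$, both parts satisfy
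\begin{equation}\label{eq:pave}
K_S\succeq\tfrac1{100}\,W_S^{-1}.
\end{equation}

For a $\delta$-approximate dictionary, the constant weights $w_j=4/\delta^2$ suffice, because
\[
1/A(w)_{jj}=\min_{\alpha_j=1}\alpha^\top(I+4K/\delta^2)\alpha\ge5.
\]
So paving alone recovers the bound claimed in \cite{Hon}, within a factor $400$, on each of two parts. For a $\delta$-admitted dictionary, constant weights may have to be exponentially large. We show next that unequal weights of polynomial size always exist.

\subsection{Balancing the atoms}

In this subsection and the next, we scale to $R=1$ and regard the atoms as the columns of an $m$-by-$m$ matrix $V$. Define
\[
\Phi(w)=\log\det\Big(I+\sum_jw_jv_jv_j^\top\Big)-\frac45\sum_j\log w_j .
\]
Minimizing $\Phi$ is a regularized version of the scaling of Barthe \cite{Barthe} and Forster \cite{Forster}. Our contribution is the estimate of the minimizer.

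The determinant equals $\det(I+W^{1/2}KW^{1/2})$, so it is at least $\prod_j(1+\lmin(K)w_j)$. As $\lmin(K)>0$, the function $\Phi$ tends to infinity when $\max_j|\log w_j|$ does. It therefore has a minimizer $w$, which we fix. The first-order conditions read
\[
w_j\,v_j^\top(I+VWV^\top)^{-1}v_j=4/5 .
\]
By the Woodbury identity the left side is $1-A(w)_{jj}$. Thus $A(w)$ has constant diagonal $1/5$, and \eqref{eq:pave} applies.

\begin{lemma}\label{lem:mean}
For every set $S$ of $k\ge1$ indices,
\[
\Big(\prod_{j\in S}w_j\Big)^{1/k}\le13\,\delta^{-10}\Big(1+\frac1k\sum_{j\notin S}w_j\Big).
\]
\end{lemma}

\begin{IEEEproof}
Call the last factor $\tau$. Let $V_S$ consist of the columns in $S$, and set
\[
M=I+\sum_{j\notin S}w_jv_jv_j^\top,\qquad G=V_S^\top M^{-1}V_S\succ0.
\]
The determinant in $\Phi(w)$ is
\[
\det M\,\det(I+W_SG)\ge\det M\,\det G\prod_{j\in S}w_j.
\]
If every weight in $S$ is replaced by $4\tau$, it becomes $\det M\det(I+4\tau G)$. This replacement cannot decrease $\Phi$, so
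\begin{equation}\label{eq:compare}
\prod_{j\in S}w_j^{1/5}\le(4\tau)^{-4k/5}\det(4\tau I+G^{-1}).
\end{equation}
Write $V_S=UT$, where $U$ has orthonormal columns and $T$ is square, so that $T^\top T=K_S$. The Schur complement inequality $(U^\top M^{-1}U)^{-1}\preceq U^\top MU$ gives
\[
4\tau I+G^{-1}\preceq T^{-1}\big(4\tau TT^\top+U^\top MU\big)T^{-\top}.
\]
Since the atoms have norm at most one, $\tr TT^\top\le k$ and $\tr U^\top MU\le k\tau$. The arithmetic--geometric mean inequality and \eqref{eq:det} yield
\[
\det(4\tau I+G^{-1})\le(5\tau)^k\,\delta^{-2k}.
\]
Insert this in \eqref{eq:compare}, raise to the power $5/k$, and use $5^5/4^4<13$.
\end{IEEEproof}

The lemma controls the largest weights by the remaining ones. A maximum principle turns it into a power law.

\begin{lemma}\label{lem:power}
Relabel the atoms so that $w_1\ge\dots\ge w_m$. Then $w_j\le(2m/j)^a$ for every $j$.
\end{lemma}

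\begin{IEEEproof}
Let $i$ maximize $j^aw_j$, and put $\theta=2^{-a}w_i$. Then
\begin{equation}\label{eq:env}
w_j\le\theta\,(2i/j)^a\qquad\text{for all }j,
\end{equation}
so it suffices to show that $\theta\le1$.

Let $k$ be the largest index not exceeding $\min\{2i,m\}$ with $w_k\ge\theta$. Then $i\le k\le2i$. The weights with $k<j\le2i$ sum to at most $i\theta$. By \eqref{eq:env}, those with $j>2i$ sum to at most $2i\theta/(a-1)\le i\theta$. Hence $\sum_{j>k}w_j\le2k\theta$.

The first $k$ weights are all at least $\theta$, and at least half of them are at least $2^a\theta$. Their geometric mean is therefore at least $2^{a/2}\theta\ge39\,\delta^{-10}\theta$. Lemma~\ref{lem:mean} gives $39\theta\le13(1+2\theta)$, that is, $\theta\le1$.
\end{IEEEproof}

\subsection{Constructing the partition}\label{sec:proof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:split}]
Put $q=\lfloor n/2\rfloor$ and $b=m^{1/q}$. We proceed in at most $q$ rounds, each producing two parts.

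Suppose that $m'\ge1$ atoms remain. They satisfy \eqref{eq:det}. Take their own minimizing weights, in decreasing order, and two sets satisfying \eqref{eq:pave}. Keep in these sets only the atoms of rank $j\ge m'/b$. By Lemma~\ref{lem:power} their weights are at most $(2b)^a$, so both resulting parts have $\lmin\ge(2b)^{-a}/100$. Fewer than $m'/b$ atoms pass to the next round.

After $q$ rounds, fewer than $m/b^q=1$ atoms remain. The statement on $\nu$ follows from \eqref{eq:nu} with $u=mR^2$.
\end{IEEEproof}

\subsection{A matching construction}\label{sec:opt}

We arrange the atoms in layers of doubling size. Any sufficiently dense subset of a layer will nearly reproduce the directions of much older layers. The construction must handle all densities at once, since a partition may share each layer evenly or give whole layers to one part. We use the following matrices, whose existence is proved in the Appendix.

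\begin{lemma}\label{lem:random}
There is an absolute constant $C_0\ge1$ such that, for every $N=2^u$, some $N$-by-$N$ matrix $\Xi_u$ with entries in $[-1,1]$ has these properties:
\begin{enumerate}
\item $\|\Xi_u\|\le C_0\sqrt N$;
\item for every integer $0\le s\le u$ and every $z$ supported on the first $2^{-s}N$ coordinates, at most $C_02^{-s/4}N$ entries of $\Xi_uz$ have absolute value less than $2^{-s/4}\|z\|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:opt}]
\emph{The dictionary.} Put $\eta=\frac12\sqrt{1-\delta_0^2}$ and $C=\max\{C_0,1/\eta\}$. For $s\ge1$, let
\[
\beta_s=\eta\,\delta^{1/s}\,2^{s/4}.
\]
This sequence is increasing, and $\delta\le C\beta_s$. The layers are $L_u=\{2^u,\dots,2^{u+1}-1\}$ for $u\ge0$. Label the rows of $\Xi_u$ by $L_u$ and its columns by $1,\dots,2^u$. With $(e_i)$ orthonormal, define for $j\in L_u$
\[
y_j=\delta e_j+2^{-u/2}\sum_{t<u}\beta_{u-t}\sum_{i\in L_t}(\Xi_u)_{ji}\,e_i .
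\]
Then $\|y_j\|^2\le\delta^2+\eta^2\sum_{s\ge1}2^{-s/2}\le1$, and $y_j$ is at distance $\delta$ from the span of its predecessors. So the unit vectors $v_j=y_j/\|y_j\|$, $j\le m$, are $\delta$-admitted. They contain $k=\lfloor\log_2(m+1)\rfloor\ge\frac12\log_2m$ complete layers.

\emph{A dual vector.} Fix a partition into $n$ parts. Deleting atoms cannot decrease $\lmin$, so we restrict it to the complete layers. Some part $S$ has densities $\rho_u=|S\cap L_u|/2^u$ with
\begin{equation}\label{eq:mass}
\sum_{u<k}\rho_u\ge k/n .
\end{equation}
Let $j_0\in L_{u_0}$ be the first index in $S$. Let $f$ be the vector in the span of this part with $\ps f{v_{j_0}}=1$ and $\ps f{v_j}=0$ for the other $j\in S$. Then
\[
\|f\|^2=(K_S^{-1})_{j_0j_0}\le1/\lmin(K_S).
\]
Let $\phi_t$ be the norm of the restriction of $f$ to $L_0\cup\dots\cup L_t$. This sequence is nondecreasing. Also $\phi_{u_0}\ge1$, since $v_{j_0}$ is a unit vector supported on the layers up to $u_0$.

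\emph{Growth of the dual vector.} When $\rho_u>0$, let $s(u)$ be the least integer $s$ with $\rho_u\ge2C2^{-s/4}$. For $s=s(u)$ we have
\begin{equation}\label{eq:scale}
2^{s/4}\ge2C,\qquad\rho_u\le3C\,2^{-s/4}.
\end{equation}
We claim that, for this $s$,
\begin{equation}\label{eq:growth}
\phi_u\ge\delta^{-3/(4s)}\,\phi_{u-4s}\qquad\text{if }u\ge u_0+4s .
\end{equation}
Put $N=2^u$. Define $z\in\mathbb R^N$ by $z_i=\beta_{u-t}f_i$ for $i\in L_t$, $t<u$, and $z_N=0$. Write $z=z'+z''$, where $z'$ is the restriction to the layers $t<u-s$. Since $\beta$ is increasing,
\[
\|z'\|\ge\beta_{4s}\,\phi_{u-4s},\qquad\|z''\|\le\beta_s\,\phi_u .
\]
For $j\in S\cap L_u$, the relation $\ps f{y_j}=0$ reads
\[
N^{-1/2}(\Xi_uz')_j=-N^{-1/2}(\Xi_uz'')_j-\delta f_j .
\]
By Lemma~\ref{lem:random}, at least $(\rho_u-C2^{-s/4})N\ge2^{-s/4}N$ of these indices satisfy $|(\Xi_uz')_j|\ge2^{-s/4}\|z'\|$. Taking Euclidean norms over $S\cap L_u$ gives
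\[
2^{-3s/8}\|z'\|\le C\|z''\|+\delta\phi_u\le2C\beta_s\phi_u .
\]
Now $\beta_{4s}/\beta_s=2^{3s/4}\delta^{-3/(4s)}$, and $2^{3s/8}\ge2C$ by \eqref{eq:scale}. This proves \eqref{eq:growth}.

\emph{Counting the layers.} Define $X\ge0$ by $\phi_{k-1}=\delta^{-X}\phi_{u_0}$. Fix $s$. Take logarithms in \eqref{eq:growth} and sum over the layers with $s(u)=s$ and $u\ge u_0+4s$. Each increment $\log(\phi_t/\phi_{t-1})$, $u_0<t<k$, is counted at most $4s$ times. So there are at most $16s^2X/3$ such layers. At most $4s$ other layers have $s(u)=s$. By \eqref{eq:mass} and \eqref{eq:scale},
\[
\frac kn\le\sum_{s\ge1}3C\,2^{-s/4}(4s+6s^2X)\le C_1(1+X),
\]
where $C_1\ge1$ depends only on $\delta_0$. With $h=k/(C_1n)$, we obtain
\[
\lmin(K_S)\le\phi_{k-1}^{-2}\le\delta^{2X}\le\delta^{2(h-1)}.
\]

\emph{Conclusion.} If $h\ge2$, we use this dictionary. If $h<2$, we use the Gram matrix $\delta^2I+(1-\delta^2)\mathbf1\mathbf1^\top$, which is $\delta$-admitted. Since $n<m$, some part then has at least two atoms, and its smallest eigenvalue is $\delta^2$. As $\max\{1,h-1\}\ge(1+h)/3$, the theorem holds with $c=1/(3C_1)$.
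\end{IEEEproof}

\subsection{Growing dictionaries}\label{sec:online}

The partition in Theorem~\ref{th:split} depends on $m$. At the price of a constant factor in the exponent, one partition works at every instant.

\begin{corollary}
An infinite $\delta$-admitted sequence of atoms can be partitioned into two parts such that, for every $t\ge2$, the restriction of each part to the first $t$ atoms has $\lmin\ge R^2t^{-12a}$. The assignment of these atoms depends only on the first $t^2$ atoms.
\end{corollary}

\begin{IEEEproof}
Scale to $R=1$, and cut the sequence into blocks ending at $m_s=2^{2^s}$, $s\ge0$. Project block $s$ onto the orthogonal complement of all earlier atoms. The projected vectors are $\delta$-admitted. Theorem~\ref{th:split} splits them in two with lower bound $\mu_s=(2m_s)^{-a}/100$. Append the corresponding atoms to the two parts.

Suppose that a part had lower bound $l\le1$ before this step, with $l=1$ initially. Write a combination of its atoms as $\psi=\psi'+\psi''$, with coefficients $\alpha'$ on the old atoms and $\alpha''$ on the new ones. Projecting gives $\|\alpha''\|^2\le\|\psi\|^2/\mu_s$. Therefore
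\[
\sqrt l\,\|\alpha'\|\le\|\psi\|+\sqrt{m_s}\,\|\alpha''\|\le2\sqrt{m_s/\mu_s}\,\|\psi\|.
\]
The new lower bound is thus at least $l\mu_s/(5m_s)\ge l\,m_s^{-3a}$. Since $m_0\cdots m_s\le m_s^2$, the bound after block $s$ is at least $m_s^{-6a}$. Finally, $m_s\le t^2$ whenever $t\ge2$ lies in block $s$.
\end{IEEEproof}

Some lookahead, or some reassignment, is necessary.

\begin{proposition}
Consider a deterministic rule that assigns each atom, on arrival and permanently, to one of $n$ parts. There is a $\delta$-admitted sequence of $m$ unit-norm atoms for which some part has $\lmin\le(1-(1-\delta^2)/n^2)^{m/n-1}$.
\end{proposition}

\begin{IEEEproof}
Start with $v_1=e_1$. At time $t\ge2$, for each nonempty part $i$, let $\psi_i$ be a combination of its atoms with unit coefficient vector and least norm. Put $g_i=\psi_i/\|\psi_i\|$. Following Bang \cite{Bang}, choose signs maximizing the norm of $z=\sum_i\pm g_i$. Flipping one sign shows that $|\ps z{g_i}|\ge1$ for all $i$, while $\|z\|\le n$. Present the atom $v_t=\delta e_t+\sqrt{1-\delta^2}\,z/\|z\|$.

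If it joins the nonempty part $i$, subtract from $\psi_i$ its projection on $v_t$. The coefficient norm does not decrease, and the squared norm of the combination is multiplied by $1-\ps{v_t}{g_i}^2\le1-(1-\delta^2)/n^2$. Some part receives at least $m/n$ atoms.
\end{IEEEproof}

\section{Final remarks}

We have found the worst smallest eigenvalue of a dictionary under each sparsity measure, and under the Babel and approximation criteria. Under the approximation criterion it is exponentially small with one part, polynomially small with two, and bounded below with logarithmically many. No size-independent upper bound accompanies this: for $K=\delta^2I+(1-\delta^2)\mathbf1\mathbf1^\top$, some part has $\lmax\ge(1-\delta^2)m/n$.

The constants in the exponents of Theorems~\ref{th:split} and~\ref{th:opt} are far apart, and the exact exponent for two parts remains open. We have also made no claim about running time. The weights solve a convex problem in $\log w$, so the recent algorithms for Kadison--Singer partitions \cite{JSS} are a natural starting point for a constructive version.

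\appendix[Proof of Lemma~\ref{lem:random}]

We follow the small-ball method of Koltchinskii and Mendelson \cite{KM}. Let the entries of $\Xi$ be independent and uniform on $[-1,1]$. We use three standard facts, in which $C$ denotes absolute constants.
\begin{itemize}
\item $\mathbb E\|\Xi\|\le C\sqrt N$, by \cite[Theorem~4.4.5]{Ver}.
\item Hyperplane sections of the unit cube have volume at most $\sqrt2$ \cite{Ball}. Hence a row $\xi$ and a unit vector $z$ satisfy $\mathbb P(|\ps\xi z|<\epsilon)\le\sqrt2\,\epsilon$.
\item For $N$ independent samples and a class of sets of VC dimension $D\ge1$, the expected largest difference between empirical frequency and probability is at most $C\sqrt{D/N}$ \cite[Theorem~8.3.23]{Ver}.
\end{itemize}
Let $\Delta_s$ be this largest difference, for the rows of $\Xi$ and the slabs $\{\xi:|\ps\xi z|<2^{-s/4}\}$, where $z$ is a unit vector supported on the first $d=2^{-s}N$ coordinates. These slabs are intersections of two half-spaces of $\mathbb R^d$, so their VC dimension is $O(d)$. Thus $\mathbb E\Delta_s\le C2^{-s/2}$, and
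\[
\mathbb E\Big[N^{-1/2}\|\Xi\|+\sum_{s=0}^u2^{s/4}\Delta_s\Big]\le C'
\]
for an absolute constant $C'$. Choose a realization for which the bracket is at most $C'$. Both properties hold with $C_0=C'+\sqrt2$.\hfill$\blacksquare$

\end{document}
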